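# Sharp Bounds on the Number of Matrix-Vector Multiplications for the Semidefinite Bundle Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmberg proposed to solve the quadratic semidefinite subproblem of the spectral bundle method by preconditioned iterative methods, which use the bundle through matrix-vector multiplications. We determine how far any approach can go if it accesses the bundle only this way and only these multiplications are counted. Consider a semidefinite cutting model of order $h$ with normalized Lipschitz constant, and let $1\le N\le h^2/80$. Up to absolute constant factors, the smallest worst case error of a deterministic method with $N$ multiplications is
$$\min\Big\{\frac1N,\ \frac{\ln(1+h/N)}{N^2}\Big\}.$$
For $N\ge h$ this is of order $h/N^3$, which improves on accelerated gradient methods and cannot be improved by randomization. For $N\ll h$ an example built on nested subspaces shows that deterministic methods cannot avoid the logarithm. We also show that halving the energy norm error in one centered KKT system with small barrier parameter $\mu$ takes, in the worst case, of the order of $\min\{\mu^{-1/3},h^2\}$ multiplications. This holds with or without preconditioning, provided the setup is counted.

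## 1 Introduction

Each step of the spectral bundle method [9] minimizes a proximal term plus the largest eigenvalue of an affine matrix function $B_0+By$ of order $h$. Forming the Schur complement for this subproblem uses the entire bundle $B$, which amounts to $\binom{h+1}2$ multiplications by $B^\top$. Helmberg [8] replaces the factorization by MINRES and proposes a randomized and a deterministic low rank preconditioner. His experiments favor the iterative solver at moderate precision and, at times, the direct solver at high precision. This raises the question of how much further a better preconditioner, or a different algorithm altogether, could reduce the number of multiplications.

We answer it in the worst case, with $B$ and $B^\top$ given by multiplication oracles as in [8] and all other work free of charge. Section 2 describes the model and states the main result, Theorem 1. For normalized instances and large $h$, the optimal error of deterministic methods after $N$ multiplications has the following order.

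| multiplications | error |
|---|---|
| $N\le\ln h$ | $1/N$ |
| $\ln h\le N\le h$ | $\ln(1+h/N)/N^2$ |
| $h\le N\le h^2/80$ | $h/N^3$ |
| $N\ge\binom{h+1}2$ | $0$ |

The third line also holds for randomized methods. In particular, reading the whole bundle is optimal up to a constant factor exactly when the required error is $O(h^{-5})$.

For the semidefinite model, the best upper bounds we are aware of are $O(1/N)$ by conditional gradients [10] and $O(\ln h/N^2)$ by acceleration with the matrix entropy [18]. A deterministic lower bound of order $1/N^2$ for $N\lesssim h$ follows from [17] by embedding a Euclidean ball.

Much more is known in the polyhedral case. Karmarkar, O'Carroll and Sidford [11, 12] solve games between a ball and a simplex to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ multiplications. Kornowski and Shamir [13] match this for deterministic methods up to logarithmic factors, and Wu and Fang [21] give lower bounds for randomized methods. Rates of order $N^{-3}$ over the $\ell_1$-ball appear in [19] and, up to logarithms, in [16]. In contrast to these bounds, the semidefinite rate depends polynomially on the order of the model. Our bounds also leave no logarithmic gap.

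Section 3 proves the upper bound by a level method in the tradition of [15, 3]. It maintains a low rank approximation of $B$, and each unsuccessful step improves this approximation, an idea taken from [11]. The difficulty is that the local norm in which the approximation must be good moves with the iterate. We handle this by a concave prox-function that depends on the part of $B$ learned so far, so that a single potential pays for both kinds of steps. Its ingredients are related to the square root regularizer of [1] and to Lehner's variational formula for norms of free operators [14].

Section 4 contains the lower bounds. The bound for randomized methods adapts the hidden block argument of [4]. The logarithmic factor requires a new example, which runs the telescoping chain of [13] through a sequence of nested subspaces. Finally we return to the individual KKT systems of [8]. Sharp lower bounds for general linear systems in terms of the condition number are given in [5]. Theorem 11 gives one in terms of the barrier parameter and the order of the model. Section 5 lists what remains open.

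**Notation.** $\mathbb S^h$ denotes the symmetric matrices of order $h$, with trace inner product $\langle\cdot,\cdot\rangle$, Frobenius norm $\|\cdot\|_F$ and Loewner order $\preceq$. Put $\Delta_h=\{X\succeq0:\operatorname{tr}X=1\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. $\Pi_F$ is the orthogonal projector onto a subspace $F$, and $V$ is *supported* on $F$ if $V=\Pi_FV\Pi_F$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. We use three standard facts.

- The matrix square root is monotone with respect to $\preceq$.
- The unit sphere of a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$.
- With probability at least $1-2e^{-s^2/2}$, all singular values of a standard Gaussian $D\times d$ matrix, $D\ge d$, lie within $\sqrt d+s$ of $\sqrt D$; see [20].

## 2 The Bundle Subproblem with Multiplication Oracles

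For one semidefinite block with constant trace $\tau$, the subproblem of [8] reads
$$\min_{y\in C}\ \max_{X\in\tau\Delta_h}\ \tfrac12\|y\|_{\mathfrak H}^2+\langle b,y\rangle+\langle B_0+By,X\rangle .$$
Here $C\subseteq\mathbb R^m$ is nonempty, closed and convex, $\mathfrak H\succ0$, and $B:\mathbb R^m\to\mathbb S^h$ is linear with adjoint $B^\top$. Suppose a bound $\beta>0$ with $\tau\|By\|\le\beta\|y\|_{\mathfrak H}$ is known. For Max-Cut, $By$ is up to sign a compression of $\operatorname{Diag}(y)$, so for $\mathfrak H=uI$ one may take $\beta=\tau/\sqrt u$.

Substitute $\beta\mathfrak H^{-1/2}y$ for $y$ and $\tau X$ for $X$, and divide by $\beta^2$. This gives a *normalized instance*
$$\min_{y\in C}\max_{X\in\Delta_h}L(y,X),\qquad L(y,X)=\tfrac12\|y\|^2+\langle b,y\rangle+\langle B_0+By,X\rangle,\qquad\|By\|\le\|y\|. \tag{1}$$
All errors below are therefore in units of $\beta^2$. Let
$$\overline f(y)=\max_{X\in\Delta_h}L(y,X),\qquad \underline f(X)=\min_{y\in C}L(y,X),$$
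and let $y^*$ be the minimizer of $\overline f$ on $C$, with value $f^*$.

A *method* knows all data except $B$. It may adaptively request $By$ for any $y\in\mathbb R^m$, or $B^\top X$ for any $X\in\mathbb S^h$. Each request is one multiplication. Arithmetic is exact, and other computations are not counted. Multiplications spent on a preconditioner do count. Side information on $B$, such as the column norms used for screening in [8], has to be paid for in the same way.

**Theorem 1.** *Put $\psi(N,h)=\min\{1/N,\ \ln(1+h/N)/N^2\}$. There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) For all $N,h\ge1$, some deterministic method with at most $N$ multiplications returns, for every normalized instance, a pair $(y,X)\in C\times\Delta_h$ with*
$$\overline f(y)-\underline f(X)\le c_2\,\psi(N,h).$$

*(b) Let $1\le N\le h^2/80$. For every deterministic method with at most $N$ multiplications there is a normalized instance on which its output satisfies*
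$$\overline f(y)-f^*\ge c_1\,\psi(N,h).$$

*(c) Let $1\le N\le h^2/80$. For every randomized method with at most $N$ multiplications there is a normalized instance on which, with probability at least $3/4$,*
$$\overline f(y)-f^*\ge c_1\min\{1/N^2,\ h/N^3\}.$$

*The instances in (b) and (c) have $C=\mathbb R^m$, $B_0=0$ and $m\le10(N+1)$.*

Thus, for large $h$ and $\delta\le h^{-2}$, the number of multiplications needed for error $\delta$ is of order $\min\{(h/\delta)^{1/3},h^2\}$, with or without randomization.

The upper bounds rest on the following consequence of the normalization.

**Lemma 2.** *Let $v_1,\dots,v_j\in\mathbb R^m$ be orthonormal and $A_i=Bv_i$. Then $\sum_iA_iMA_i\preceq(\operatorname{tr}M)I$ for all $M\succeq0$.*

**Proof.** By linearity we may assume $M=ww^\top$ with $\|w\|=1$. For a unit vector $u$,
$$\sum_i(u^\top A_iw)^2=\max_{\|a\|\le1}\Big(u^\top B\big(\textstyle\sum_ia_iv_i\big)w\Big)^2\le1.\qquad∎$$

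## 3 Low Rank Approximation within a Level Method

Fix a real number $N\ge1$ and put
$$\lambda=\ln(e+h/N),\quad n=N/\lambda,\quad k=\min\{n,h\},\quad \ell=\ln(e+h/k),\quad\rho=\frac1{54n}.$$
The numbers $n$ and $k$ need not be integers. Let $\eta=1$ if $n<h$ and $\eta=0$ otherwise, so that $\eta\le k/n$. With $g(N)=\sqrt{\ln(1+h/N)}/N$ we have
$$n\ell\le2N,\qquad \frac k{\ell n^3}\le3g(N)^2. \tag{2}$$
Indeed, $e+h/N\le e+h/k\le2\lambda(e+h/N)$ gives $\lambda\le\ell\le2\lambda$, and hence $k/(\ell n^3)\le\lambda\min\{1,\lambda h/N\}/N^2$. For $h\ge N$ use $\lambda\le2\ln(1+h/N)$. For $h<N$ use $\lambda^2\le2$ and $h/N\le\frac32\ln(1+h/N)$.

### 3.1 A Prox-Function that Depends on the Approximation

For $X\in\Delta_h$ write $\tilde X=X+I/h$, so $\operatorname{tr}\tilde X=2$. A matrix $A\in\mathbb S^h$ will be measured by the local norm
$$|A|_X^2=\big\langle A\tilde XA,\ I+(k\tilde X)^{1/2}\big\rangle .$$
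The first part of the prox-function is
$$\omega(X)=\operatorname{tr}\varphi(\tilde X),\qquad\varphi(x)=\int_0^x\ln\big(1+(kt)^{-1/2}\big)\,dt .$$
It acts like the entropy on eigenvalues below $1/k$ and like a square root on those above. It is smooth and concave on $\Delta_h$. Two applications of Jensen's inequality give
$$0\le\omega(X)\le h\varphi(2/h)\le2\ln\big(1+\sqrt{2h/k}\big)\le2\ell .$$
Denote its Bregman distance by $D(X,\hat X)=\omega(\hat X)+\langle\nabla\omega(\hat X),X-\hat X\rangle-\omega(X)$. Within a small Bregman ball, a linear function is controlled by its local norm at any point of the ball.

**Lemma 3.** *Let $\hat X,X,X'\in\Delta_h$ satisfy $D(X,\hat X)\le\rho$ and $D(X',\hat X)\le\rho$. If $\|A\|\le1$, then*
$$\langle A,X-\hat X\rangle^2\le8\rho\,\big(16|A|_{X'}^2+60\eta\big).$$

**Proof.** We first show, for $X_1,X_2\in\Delta_h$,
$$\tilde X_2\preceq2\tilde X_1+\tfrac\eta kI\quad\Longrightarrow\quad|A|_{X_2}^2\le4|A|_{X_1}^2+12\eta. \tag{3}$$
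For $\eta=0$ this follows from monotonicity of the square root. For $\eta=1$, let $M$ arise from $(k\tilde X_1)^{1/2}$ by setting its eigenvalues below one to zero. Then $M\preceq(k\tilde X_1)^{1/2}\preceq I+M$ and $M\preceq k\tilde X_1$. Moreover,
$$I+(k\tilde X_2)^{1/2}\preceq I+(2k\tilde X_1+I)^{1/2}\preceq4I+2M.$$
Therefore
$$|A|_{X_2}^2\le8+2\big\langle A(2\tilde X_1+\tfrac1kI)A,M\big\rangle\le8+4|A|_{X_1}^2+4 ,$$
which proves (3).

Next put $w(a,b)=(a-b)/(\varphi'(b)-\varphi'(a))$, extended continuously to $a=b$. For $a\ge b>0$, the inequality $\ln x\ge1-1/x$ yields
$$\varphi'(b)-\varphi'(a)=\ln\frac{\sqrt a\,(1+\sqrt{kb})}{\sqrt b\,(1+\sqrt{ka})}\ge\frac{\sqrt a-\sqrt b}{\sqrt a\,(1+\sqrt{kb})}\ge\frac{a-b}{2a(1+\sqrt{kb})}.$$
Consequently
$$w(a,b)\le2a(1+\sqrt{kb})\le3k(a+\tfrac1k)(b+\tfrac1k). \tag{4}$$

Let $E=X-\hat X$ and $X(t)=\hat X+tE$. By Taylor's theorem and the formula for the Hessian of a trace function, there is an $s\in[0,1]$ with
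$$\sum_{i,j}\frac{E_{ij}^2}{w(x_i,x_j)}=2D(X,\hat X)\le2\rho .$$
Here the entries refer to an eigenbasis of $\tilde X(s)$, with eigenvalues $x_i$. The first bound in (4) gives $\sum_{i,j} w(x_i,x_j)A_{ij}^2\le4|A|_{X(s)}^2$. By Cauchy–Schwarz,
$$\langle A,E\rangle^2\le8\rho\,|A|_{X(s)}^2. \tag{5}$$

The second bound in (4) gives
$$\sum_{i,j}\frac{E_{ij}^2}{(x_i+\frac1k)(x_j+\frac1k)}\le6k\rho\le\frac19,$$
so $\pm E\preceq\frac13(\tilde X(s)+\frac1kI)$. For every $t\in[0,1]$ it follows that $\tilde X(t)+\frac1kI\succeq\frac23(\tilde X(s)+\frac1kI)$. Hence
$$\pm E\preceq\tfrac12\big(\tilde X(t)+\tfrac1kI\big)\preceq\tilde X(t)+\tfrac\eta kI ,$$
where for $\eta=0$ we used $I/k=I/h\preceq\tilde X(t)$.

Thus (3) applies to any two points of the segment $[\hat X,X]$, and in the same way to any two points of $[\hat X,X']$. We obtain
$$|A|_{X(s)}^2\le4|A|_{\hat X}^2+12\eta\le16|A|_{X'}^2+60\eta .$$
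Together with (5) this proves the lemma. ∎

The algorithm will approximate $B$ by $BPP^\top$, where $P=[v_1,\dots,v_j]$ has orthonormal columns and the matrices $A_i=Bv_i$ are known. The second part of the prox-function records this knowledge:
$$R_P(X)=3I-\sum_{i=1}^jA_i\tilde XA_i,\qquad\Psi_P(X)=\min_{S\succeq I}\ \langle\tilde X,S^{-1}\rangle+\tfrac1k\langle R_P(X),S-\eta I\rangle .$$
By Lemma 2, $I\preceq R_P(X)\preceq3I$, so the minimum is attained. Without the constraint $S\succeq I$, the minimizer would be the Nesterov–Todd scaling matrix of the pair $(k\tilde X,R_P(X))$.

**Lemma 4.** *$\Psi_P$ is concave and upper semicontinuous on $\Delta_h$, with values in $[0,5]$. Let $v$ be a unit vector orthogonal to the columns of $P$, and let $A=Bv$. Then for all $X\in\Delta_h$*
$$\Psi_P(X)-\Psi_{[P,v]}(X)\ge\max\Big\{0,\ \frac{|A|_X^2}{3k}-\frac2n\Big\}.$$

**Proof.** $\Psi_P$ is a minimum of nonnegative affine functions of $X$. The choice $S=I$ gives $\Psi_P\le2+3(1-\eta)h/k\le5$.

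Let $S$ attain $\Psi_P(X)$. Every positive semidefinite direction is feasible at $S$, so $\frac1kR_P(X)-S^{-1}\tilde XS^{-1}\succeq0$. Hence $k\tilde X\preceq SR_P(X)S\preceq3S^2$. Taking square roots and using $S\succeq I$ gives $I+(k\tilde X)^{1/2}\preceq3S$.

Inserting the same $S$ into $\Psi_{[P,v]}(X)$ shows that the difference is at least $\frac1k\langle A\tilde XA,S-\eta I\rangle$. This is nonnegative. It is also at least $|A|_X^2/(3k)-2\eta/k$, and $\eta/k\le1/n$. ∎

### 3.2 The Algorithm

We first restrict $y$ to $Y=\{y\in C:\|y-y_0\|\le r\}$ for some $y_0\in C$. The complete prox-function is
$$\Phi_P(y,X)=\Psi_P(X)+\omega(X)-\frac\ell{r^2}\|y-y_0\|^2 .$$
On $Y\times\Delta_h$ its values lie in $[-\ell,5+2\ell]$, an interval of length at most $8\ell$. For a center $(\hat y,\hat X)$ define a trust region and a model error by
$$T=\Big\{y\in Y:\frac\ell{r^2}\|y-\hat y\|^2\le\rho\Big\}\times\big\{X\in\Delta_h:D(X,\hat X)\le\rho\big\},$$
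$$\mathcal E(y,X)=\big\langle B(I-PP^\top)(y-\hat y),\,X-\hat X\big\rangle .$$
The model $L-\mathcal E$ is convex in $y$ and affine in $X$. It is known explicitly once $B\hat y$, $B^\top\hat X$ and $BP$ are known.

**Algorithm 5 (Level method with low rank model).**
**Input:** $y_0\in C$, $r>0$, $N\ge1$.
**Output:** $(\bar y,\bar X)\in Y\times\Delta_h$.

1. Set $K\gets Y\times\Delta_h$ and $\varepsilon\gets2r\sqrt{k/(\ell n^3)}$. Let $P$ have no columns.
2. Choose a maximizer $(\hat y,\hat X)$ of $\Phi_P$ on $K$. Compute $B\hat y$ and $B^\top\hat X$.
3. Choose a saddle point $(y^+,X^+)$ of $L-\mathcal E$ on $T$. Compute $By^+$ and $B^\top X^+$.
4. Set $K\gets\{(y,X)\in K:L(y^+,X)-L(y,X^+)\ge\varepsilon\}$.
5. If there is a point $(y,X)\in K\cap T$, compute $By$. Among $(y^+,X)$ and $(y,X^+)$, let $(y',X')$ have the larger value of $|\mathcal E|$. Append to $P$ the unit vector $v$ in direction $(I-PP^\top)(y'-\hat y)$.
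6. If $K\ne\emptyset$, go to 2.
7. For the points $(y_i^+,X_i^+)$ generated in step 3, find convex weights $\pi_i$ with $\sum_i\pi_i[L(y_i^+,X)-L(y,X_i^+)]\le\varepsilon$ on $Y\times\Delta_h$. Return $\sum_i\pi_i(y_i^+,X_i^+)$.

The matrix $Bv$ in step 5 is a linear combination of known ones. So an iteration takes at most five multiplications.

**Theorem 6.** *On a normalized instance, Algorithm 5 stops after at most $864N+1$ iterations, and*
$$\overline f(\bar y)-\min_{y\in Y}L(y,\bar X)\le\varepsilon\le4r\,g(N).$$

**Proof.** The functions defining the cuts are continuous and concave, so $K$ stays compact and convex. We show that every iteration that leaves $K$ nonempty reduces $\max_K\Phi_P$ by at least $\rho$.

Since $\Psi_P$ is concave, first order optimality of the center gives, for all $(y,X)\in K$,
$$\Phi_P(y,X)\le\Phi_P(\hat y,\hat X)-D(X,\hat X)-\frac\ell{r^2}\|y-\hat y\|^2 .$$
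Points of $K$ outside $T$ therefore have value at most $\Phi_P(\hat y,\hat X)-\rho$. By Lemma 4, appending a column does not increase their value. This settles the case in which $K\cap T$ is empty after step 4.

Otherwise step 5 selects a point $(y,X)\in K\cap T$. The saddle point property gives $(L-\mathcal E)(y^+,X)\le(L-\mathcal E)(y,X^+)$. Together with the new cut this implies $\mathcal E(y^+,X)-\mathcal E(y,X^+)\ge\varepsilon$. Thus $|\mathcal E(y',X')|\ge\varepsilon/2$, and in particular $v$ is well defined.

Put $A=Bv$ and let $(y'',X'')$ be any point of $T$. Because $(y',X')\in T$, Lemma 3 yields
$$\frac{r^2k}{\ell n^3}=\frac{\varepsilon^2}4\le\|y'-\hat y\|^2\langle A,X'-\hat X\rangle^2\le\frac{8\rho^2r^2}\ell\big(16|A|_{X''}^2+60\eta\big).$$
With $\rho=1/(54n)$ and $\eta\le k/n$ this gives $|A|_{X''}^2\ge19k/n$. By Lemma 4, appending $v$ reduces $\Phi_P$ by at least $4/n\ge\rho$ throughout $T$. This proves the claimed reduction.

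By (2) there are at most $8\ell/\rho+1\le864N+1$ iterations. Once $K$ is empty,
$$\min_i\,[L(y_i^+,X)-L(y,X_i^+)]<\varepsilon\qquad\text{on }Y\times\Delta_h .$$
The minimax theorem then provides the weights of step 7, and no multiplication is needed to find them. Convexity in $y$ and linearity in $X$ give $L(\bar y,X)-L(y,\bar X)\le\varepsilon$ on $Y\times\Delta_h$. Finally, $\varepsilon\le4rg(N)$ by (2). ∎

Strong convexity allows the radius to be halved repeatedly, which squares the error.

**Proof of Theorem 1(a).** The minimizer $y(X)$ of $L(\cdot,X)$ on $C$ is the projection of $-b-B^\top X$ onto $C$, and $\|B^\top X\|\le1$ on $\Delta_h$. Hence the projection $y_0$ of $-b$ satisfies $\|y_0-y^*\|\le1$.

One multiplication yields a maximizer $X_0$ of $L(y_0,\cdot)$. On $C$ we have
$$L(y,X_0)-L(y_0,X_0)\ge\tfrac12\|y-y_0\|^2-\|y-y_0\|,$$
so the pair $(y_0,X_0)$ has gap at most $\frac12$.

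*One stage.* Suppose $y_i\in C$ satisfies $\|y_i-y^*\|\le r_i=2^{-i}$. Run Algorithm 5 around $y_i$, with radius $2r_i$ and a parameter $N_i$ such that $g(N_i)\le r_i/64$. Let $y'$ minimize $L(\cdot,\bar X)$ on $Y$. Then
$$L(y',\bar X)\le L(y^*,\bar X)\le f^*\le\overline f(\bar y)\le L(y',\bar X)+r_i^2/8 .$$
By strong convexity, both $\bar y$ and $y'$ lie within $r_i/2$ of $y^*$. So we may put $y_{i+1}=\bar y$. Moreover, $y'$ lies in the interior of the ball and therefore minimizes $L(\cdot,\bar X)$ on all of $C$. This gives $\overline f(\bar y)-\underline f(\bar X)\le r_i^2/8$.

*All stages.* Let $j$ be the largest integer with $2^{-j}\ge64g(N)$. If $j<0$, return the initial pair. Otherwise run stages $i=0,\dots,j$ with $N_i=\max\{1,2^{-2(j-i)/3}N\}$. The function $g(x)$ decreases and $x^{3/2}g(x)$ increases, so $g(N_i)\le2^{j-i}g(N)\le r_i/64$.

In both cases the final gap is at most $2048\,g(N)^2$. There are $O(1+\ln N)$ stages, and together they take $O(N)$ multiplications.

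*The bound $1/N$.* The concave function $\underline f$ has gradient $B_0+By(X)$, which takes two multiplications to compute. Its linearization error between $X$ and $X'$ is at most $\frac12\|B^\top(X'-X)\|^2$. Thus its curvature constant on $\Delta_h$, in the sense of [10], is at most $4$.

By [10, Theorem 2], the conditional gradient method for a function with curvature constant $C_f$ produces within $N\ge2$ steps an iterate with
$$\max_{X'\in\Delta_h}\langle\nabla\underline f(X),X'-X\rangle\le\frac{27\,C_f}{4(N+2)}.$$
The left hand side equals $\overline f(y(X))-\underline f(X)$.

We have obtained gap $O(\psi(N,h))$ with $O(N)$ multiplications. Since $N^3\psi(N,h)$ is nondecreasing and at least $\ln2$, dividing $N$ by a constant proves (a). The initial pair covers bounded $N$. ∎

## 4 Lower Bounds

Throughout this section $C=\mathbb R^m$.

### 4.1 Random Matrices with a Hidden Small Singular Value

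Let $rr'\ge q$ and $r+r'\le h$. Write the entries of $z\in\mathbb R^q$ into an $r\times r'$ matrix $E$, filling up with zeros. Let $\mathcal Jz$ be the matrix $\left[\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right]$, padded with zeros to order $h$. Then
$$\|z\|/\sqrt r\le\lambda_{\max}(\mathcal Jz)=\|\mathcal Jz\|\le\|z\|. \tag{6}$$
The hard bundles compose $\mathcal J$ with a nearly singular matrix. The following lemma is a two-sided variant of the argument in [4].

**Lemma 7.** *Let $N\ge1$, $q=10(N+1)$ and $t>0$. Consider a randomized method that multiplies at most $N$ times by an unknown $G\in\mathbb R^{q\times q}$ or by $G^\top$, and then returns $y\in\mathbb R^q$. There are a matrix $G$ and a unit vector $v$ with*
$$\|G\|\le3\sqrt q,\qquad\|Gv\|\le t,\qquad v_1\ge\frac1{10\sqrt q},$$
*such that on input $G$ the output satisfies $|y_1|\le10\|Gy\|$ with probability at least $3/4$.*

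**Proof.** Draw $G$ standard Gaussian, and let $\mathcal S$ be the event $|y_1|\le10\|Gy\|$. The first row of $G^{-1}$ has norm $1/|\xi|$ with $\xi$ standard normal. Hence $\mathbb P(\mathcal S)\ge\mathbb P(|\xi|\ge0.1)\ge0.92$.

After the run, also reveal $Gy$. Let $U$ be the span of all vectors multiplied by $G$. Choose a subspace $U'$ of dimension $N+1$ that contains $GU$ and all vectors multiplied by $G^\top$, and reveal $G^\top$ on $U'$. The revealed information, including the random choices of the method, determines $\mathcal S$. It consists of adaptively chosen linear measurements of $G$. Conditionally on it, the block of $G$ from $U^\perp$ to $U'^\perp$ is therefore still standard Gaussian.

Almost surely $G$ is invertible, and the known subspace $Z=(G^\top U')^\perp$ has dimension $q'=q-N-1$. For $z\in Z$ we have $Gz\perp U'$. Since $GU\subseteq U'$, this implies
$$Gz=\Pi_{U'^\perp}G\,\Pi_{U^\perp}z .$$
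In particular, $\Pi_{U^\perp}$ is injective on $Z$. Let $G'$ be the block of $G$ from $\Pi_{U^\perp}Z$ to $U'^\perp$, written in orthonormal bases determined by the revealed information. It is a standard Gaussian $q'\times q'$ matrix independent of $\mathcal S$. Because $\|\Pi_{U^\perp}z\|\le\|z\|$, we have $\sigma_{\min}(G)\le\sigma_{\min}(G')$.

For a standard Gaussian $d\times d$ matrix, Edelman's formula for the density of the least singular value [6] gives
$$\lim_{s\downarrow0}\frac{\mathbb P(\sigma_{\min}\le s)}s=\frac{\sqrt2\,\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\in\big[\sqrt{d-1},\sqrt d\,\big].$$
Consequently
$$\liminf_{s\downarrow0}\ \mathbb P\big(\mathcal S\mid\sigma_{\min}(G)\le s\big)\ge0.92\sqrt{(q'-1)/q}>0.84 .$$

Under this conditioning, the last right singular vector $v$ is still uniformly distributed up to sign. So $|v_1|<1/(10\sqrt q)$ has probability at most $0.08$.

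The ordered singular values of $G$ have density proportional to $e^{-\sum\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. By dominated convergence, as $s\downarrow0$ the conditional law of $\sigma_1,\dots,\sigma_{q-1}$ tends to that of the singular values of a Gaussian $(q+1)\times(q-1)$ matrix. The limiting probability of $\|G\|>3\sqrt q$ is thus at most $2e^{-q/2}<0.01$.

For small $s\le t$, all required properties hold together with conditional probability above $3/4$. Averaging over $G$, and choosing the sign of $v$, completes the proof. ∎

**Proof of Theorem 1(c).** Let $m=q=10(N+1)\le h^2/4$. Let $r$ be the least integer with $r(h-r)\ge q$, and put $r'=h-r$. Then $r\le\lceil2q/h\rceil$. Consider the instances
$$By=\frac{\mathcal JGy}{3\sqrt q},\qquad b=-\frac{e_1}{30\sqrt{rq}},\qquad B_0=0 .$$
A multiplication by $B$ or $B^\top$ takes one multiplication by $G$ or $G^\top$. Choose $G$ and $v$ by Lemma 7 with $t=1/(600q\sqrt r)$. By (6) the instance is normalized.

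If $|y_1|\le10\|Gy\|$, then (6) gives $\lambda_{\max}(By)+\langle b,y\rangle\ge0$, so $\overline f(y)\ge0$. On the other hand, $\|Bv\|\le t$ and $\langle b,v\rangle\le-2t$. Hence $f^*\le\overline f(tv)\le-t^2/2$. It remains to note that $t^2\gtrsim\min\{1,h/N\}/N^2$. ∎

### 4.2 A Deterministic Construction on Nested Subspaces

To gain the factor $\ln(h/N)$, we let the method face about $\ln(h/N)$ hard problems in succession. Each one lives on a subspace that is fixed only when the previous one ends. The dimension may drop by no more than a constant factor each time, and the norm of $B$ must not accumulate.

Three lemmas prepare this. The first two are variants of the Dvoretzky–Milman argument, cf. [7].

**Lemma 8.** *There are absolute constants $d_0$ and $\kappa\ge1$ such that, for $d\ge d_0$, the space $\mathbb S^d$ has a $d$-dimensional subspace on which $\|V\|\le\kappa\|V\|_F/\sqrt d$.*

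**Proof.** Let $G_1,\dots,G_d$ be independent standard Gaussian elements of $\mathbb S^d$, and put $V(a)=\sum a_iG_i$. For unit vectors $a$ and $x$, the number $x^\top V(a)x$ is standard normal. A union bound over two $\frac14$-nets shows that $\|V(a)\|\le11\sqrt d\,\|a\|$ for all $a$, with probability tending to one. The singular value bound for a $\binom{d+1}2\times d$ Gaussian matrix gives $\|V(a)\|_F\ge\frac d2\|a\|$ for all $a$, again with probability tending to one. ∎

For a subspace $F$, let $\operatorname{osc}_F(V)$ be the maximum minus the minimum of $x^\top Vx$ over unit vectors $x\in F$.

**Lemma 9.** *There is an absolute constant $\gamma\in(0,\frac12]$ with the following property. For every subspace $\mathcal V\subseteq\mathbb S^d$ of dimension at most $\gamma d$, there is an orthonormal basis of $\mathbb R^d$ such that*
$$\operatorname{osc}_F(V)\le\tfrac12\operatorname{osc}_{\mathbb R^d}(V)$$
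*for all $V\in\mathcal V$ and all nonzero $F$ spanned by at most $\gamma d$ basis vectors.*

**Proof.** We may assume $\gamma d\ge1$. Subtracting multiples of $I$, we may also assume that all $V\in\mathcal V$ have trace zero. Then $\|V\|\le\operatorname{osc}_{\mathbb R^d}(V)$, and it suffices to achieve $\|\Pi_FV\Pi_F\|\le\frac14\|V\|$.

Let $V$ range over a $\frac12$-net of the unit sphere of $\mathcal V$ in the spectral norm. Let $x$ range over $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\gamma d\rfloor$. There are at most $(45e/\gamma)^{\gamma d}$ such pairs.

Let $O$ be a uniformly random orthogonal matrix. The function $z\mapsto z^\top Vz$ is $2$-Lipschitz on the sphere and has mean zero. By Lévy's concentration inequality, $|(Ox)^\top VOx|>\frac1{16}$ has probability at most $2e^{-cd}$ for an absolute $c>0$. If $\gamma$ is small enough, some $O$ avoids all these events. Each of the two nets loses a factor of at most two, so the columns of $O$ form the required basis. ∎

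Lemma 9 holds for all small sets of basis vectors at once. This leaves enough freedom to satisfy linear equations exactly.

**Lemma 10.** *Let $X$ be supported on $F$ and diagonal in an orthonormal basis of $F$, with entries in $[0,\theta]$. Let $V_1,\dots,V_t\in\mathbb S^h$ with $t\le N$. Then there is a matrix $R+\theta\Pi_{F'}$ with the same trace and the same inner products with $V_1,\dots,V_t$ as $X$, such that*

- *$F'$ is spanned by some of the basis vectors;*
- *$R\succeq0$ is supported on $F\cap F'^\perp$, and $\operatorname{tr}R\le(N+1)\theta$.*

**Proof.** The admissible diagonals form a nonempty polytope, cut out of a cube by at most $N+1$ equations. At a vertex, at most $N+1$ coordinates differ from $0$ and $\theta$. Collect these in $R$. ∎

**Proof of Theorem 1(b).** Put $\Lambda=3/\gamma$ and $c_0=\min\{\frac1{16},\frac1{2d_0}\}$. If $h/N<(\Lambda/c_0)^2$, the claim follows from part (c). Otherwise let
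$$p=\min\big\{N,\lfloor\log_\Lambda(c_0h/N)\rfloor\big\},\qquad s=\lceil N/p\rceil,\qquad\alpha=\frac1{2\kappa\sqrt s},\qquad\beta_0=2+48\kappa .$$
Then $p\gtrsim\min\{N,\ln(1+h/N)\}$.

*Step 1: the chain.* Let $m=2N+2$, $b=0$ and $B_0=0$. As in [13], the bundle has the form
$$\beta_0\,By=\sum_{t=1}^{N+1}\langle u_t,y\rangle(V_{t-1}-V_t),\qquad V_0=\alpha I,\quad V_{N+1}=0, \tag{7}$$
with orthonormal $u_1,\dots,u_{N+1}\in\mathbb R^m$.

We even allow the $t$-th request to consist of a pair $(y_t,X_t)$, and we denote the output by $y_{N+1}$. Once $y_t$ is announced, choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to $y_1,\dots,y_t$. For $t\le N$, choose $V_t$ orthogonal to $X_1,\dots,X_t$, as specified in Step 2. Terms of (7) with index above $t$ then contribute neither to $By_t$ nor to $B^\top X_t$. So every request can be answered consistently with the final $B$.

Step 2 will also produce a matrix $X\in\Delta_h$ with
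$$\langle V_t,X\rangle=\alpha\qquad\text{for }t=0,\dots,N. \tag{8}$$
Given this, $\beta_0\langle By_{N+1},X\rangle=\alpha\langle u_{N+1},y_{N+1}\rangle=0$, and hence $\overline f(y_{N+1})\ge0$. For $y=-\frac\alpha{\beta_0(N+1)}\sum_tu_t$ the sum (7) telescopes, so that
$$f^*\le\overline f(y)=-\frac{\alpha^2}{2\beta_0^2(N+1)} .$$
The error is therefore $\gtrsim p/N^2\gtrsim\psi(N,h)$. It remains to achieve (8) and to verify the normalization.

*Step 2: the subspaces.* Split $1,\dots,N$ into consecutive phases $I_1,\dots,I_p$ of length at most $s$. Put $\theta_j=\Lambda^{j-1}/h$, so that $N\theta_j\le c_0$ for $j\le p+1$.

We construct subspaces $\mathbb R^h=F_1\supseteq\dots\supseteq F_{p+1}$, with projectors $\Pi_j$ and dimensions $d_j$. At the start of phase $j$ we have a matrix
$$X^{(j)}=R_j+\theta_j\Pi_j\in\Delta_h,\qquad R_j\succeq0,\quad R_j\Pi_j=0,\quad\operatorname{tr}R_j\le2(N+1)\theta_j\le\tfrac14, \tag{9}$$
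whose inner product with each $V_t$ chosen so far equals $\alpha$. Initially $X^{(1)}=I/h$. From (9) we get $\frac34\le\theta_jd_j\le1$, and hence $d_j\ge\max\{12N,d_0\}$.

Take the subspace of Lemma 8 among the matrices supported on $F_j$. For $t\in I_j$, choose $V_t$ in this subspace with $\|V_t\|_F^2=1/\theta_j$ and orthogonal to
$$I,\quad V_1,\dots,V_{t-1},\quad X_1,\dots,X_t .$$
This is possible because these are at most $2N$ linear conditions. For all coefficients $z_t$ we then have
$$\Big\|\sum_{t\in I_j}z_tV_t\Big\|\le2\kappa\Big(\sum_{t\in I_j}z_t^2\Big)^{1/2}. \tag{10}$$

At the end of the phase put $X'=\theta_j\big(\Pi_j+\alpha\sum_{t\in I_j}V_t\big)$. By (10), $0\preceq X'\preceq2\theta_j\Pi_j$. By the orthogonality conditions, $R_j+X'$ has trace one and inner product $\alpha$ with all old and new $V_t$. We now apply Lemma 10 twice, preserving these values.

- First apply it to $X'$, in an eigenbasis of $X'$ on $F_j$ and with bound $2\theta_j$. This gives $R'+2\theta_j\Pi_{F'}$. Since $\operatorname{tr}(R_j+R')\le4(N+1)\theta_j\le\frac14$, we have $\dim F'\ge3/(8\theta_j)$. Hence $\gamma\dim F'\ge1/\theta_{j+1}\ge N$.
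- Lemma 9 therefore supplies a basis of $F'$ for the span of the compressions to $F'$ of all $V_t$, $t\ge1$, chosen so far. Apply Lemma 10 to $2\theta_j\Pi_{F'}$ in this basis, with bound $\theta_{j+1}$. This gives $R''+\theta_{j+1}\Pi_{j+1}$ and defines $F_{j+1}$.

The matrix $R_{j+1}=R_j+R'+R''$ has trace at most $(N+1)(4+\Lambda)\theta_j\le2(N+1)\theta_{j+1}$. So (9) holds for $j+1$. Moreover $d_{j+1}\le1/\theta_{j+1}\le\gamma\dim F'$, and Lemma 9 yields
$$\operatorname{osc}_{F_{j+1}}(V)\le\tfrac12\operatorname{osc}_{F_j}(V) \tag{11}$$
for every $V$ in the span of $I$ and the matrices $V_t$ of phases $1,\dots,j$. After the last phase, $X=X^{(p+1)}$ satisfies (8).

*Step 3: the norm.* Let $\|y\|=1$ and $Z=\beta_0By$. Put $a_t=\langle u_t,y\rangle$ and
$$M_j=\sum_{t\in I_j}(a_{t+1}-a_t)V_t,\qquad M_{p+1}=0,\qquad S_j=\alpha a_1I+M_1+\dots+M_j .$$
Then $Z=S_{p+1}$. By (10), $\big(\sum_j\|M_j\|^2\big)^{1/2}\le4\kappa$.

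Let $\nu_j=\operatorname{osc}_{F_j}(S_j)$ and $\nu_0=0$. By (11), $\nu_j\le\frac12\nu_{j-1}+2\|M_j\|$. Therefore $\big(\sum_j\nu_j^2\big)^{1/2}\le16\kappa$.

Put $\Pi_{p+2}=0$, $Q_j=\Pi_j-\Pi_{j+1}$ and $\xi_j=\langle S_j,\Pi_j\rangle/d_j$. Because $Q_jM_l=0$ for $l>j$,
$$Q_jZ\Pi_j=\xi_jQ_j+E_j,\qquad E_j=Q_j(\Pi_jS_j\Pi_j-\xi_j\Pi_j),\qquad\|E_j\|\le\nu_j .$$
Splitting $Z$ into its block upper triangular and strictly lower triangular parts gives
$$Z=\sum_j\xi_jQ_j+\sum_jE_j+\Big(\sum_jE_j\Pi_{j+1}\Big)^{\!\top}.$$
The ranges of the $E_j$ are mutually orthogonal. Each of the last two sums thus has norm at most $\big(\sum\nu_j^2\big)^{1/2}$, and
$$\|Z\|\le\max_j|\xi_j|+32\kappa. \tag{12}$$

To bound $\xi_j$, evaluate $\langle S_j,X^{(j)}\rangle$ in two ways. The matrix $M_j$ has trace zero and is supported on $F_j$, so it contributes nothing. The other terms telescope to $\alpha a_t$ for some $t$, which has absolute value at most one. On the other hand, (9) gives
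$$\langle S_j,X^{(j)}\rangle=\theta_jd_j\xi_j+\langle Z,R_j\rangle .$$
Hence $\frac34|\xi_j|\le1+\frac14\|Z\|$. With (12) we obtain $\|Z\|\le\frac43+\frac13\|Z\|+32\kappa$, that is, $\|Z\|\le\beta_0$. The instance is normalized. ∎

The example also applies to methods that return only a matrix. Regard that output as the request $X_N$, and omit the last term of (7). Then $B^\top X^{(p+1)}=0$, whereas $\sum_{t\le N}\langle u_t,B^\top X_N\rangle=\alpha/\beta_0$. So the same logarithmic factor is necessary for deterministic minimization of the quadratic $\frac12\|B^\top X\|^2$ over $\Delta_h$.

### 4.3 A Single KKT System

Call an interior point iterate for (1) *centered* if its primal matrix $X\in\Delta_h$ and its dual slack $Z$ satisfy $XZ=\mu I$. The Nesterov–Todd scaling matrix is then $X/\sqrt\mu$. The reduced system matrix $H\succeq I$ that is preconditioned in [8] is given by
$$\|y\|_H^2=\|y\|^2+\frac1\mu\Big(\operatorname{tr}\big(X(By)X(By)\big)-\frac{\langle X^2,By\rangle^2}{\operatorname{tr}X^2}\Big). \tag{13}$$

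**Theorem 11.** *Let $0<\mu\le1$. Consider the reduced KKT systems of normalized unconstrained instances at centered iterates, and denote the exact solution by $\Delta y$.*

*(a) For $0<\epsilon\le\frac12$, conjugate gradients without preconditioning find $y$ with $\|y-\Delta y\|_H\le\epsilon\|\Delta y\|_H$ using $O(\min\{\mu^{-1/3}\ln(1/\epsilon),\,h^2\})$ multiplications.*

*(b) There is an absolute constant $c_3>0$ with the following property. Let $1\le N\le c_3\min\{\mu^{-1/3},h^2\}$. For every randomized method with at most $N$ multiplications there is such a system on which its output satisfies $\|y-\Delta y\|_H>\frac12\|\Delta y\|_H$ with probability at least $3/4$.*

**Proof.** (a) By Lemma 2,
$$\operatorname{tr}(H-I)\le\frac1\mu\Big\langle X,\sum_i(Be_i)X(Be_i)\Big\rangle\le\frac1\mu .$$
So all but $\lceil\mu^{-1/3}\rceil$ eigenvalues of $H$ lie in $[1,1+\mu^{-2/3}]$. As in [2], take a residual polynomial with a root at each eigenvalue above this interval, multiplied by a Chebyshev polynomial for the interval. This gives the first bound. The second follows from $\operatorname{rank}(H-I)\le\binom{h+1}2$.

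(b) Let $m=q=10(N+1)$ and $r=r'=\lceil\sqrt q\,\rceil$. Then $r^2\le2q$, and $2r\le h$ if $c_3$ is small. Let $\Pi$ project onto the first $2r$ coordinates, and put
$$By=\frac{\mathcal JGy}{3\sqrt q},\qquad X=\frac\Pi{4r}+\frac I{2h},\qquad Z=-B_0=\mu X^{-1},\qquad b=-e_1 .$$
Set the design variable and the trace multiplier to zero. Since $B^\top X=0$, the only nonzero residual of the perturbed KKT conditions is $e_1$, in the stationarity condition for $y$. By (13), the reduced system is
$$(I+\chi G^\top G)\,\Delta y=e_1,\qquad\chi=\frac2{9q\mu}\Big(\frac1{4r}+\frac1{2h}\Big)^2\ge\frac1{144q^2\mu}.$$
For small $c_3$ we have $\chi\ge4\cdot10^4q$.

Choose $G$ and $v$ by Lemma 7 with $t=\chi^{-1/2}$. Then
$$\|\Delta y\|_H^2=e_1^\top H^{-1}e_1\ge\frac{v_1^2}{\|v\|_H^2}\ge\frac1{200q}.$$
With probability at least $3/4$ the output satisfies $|y_1|\le10\|Gy\|$. In that case
$$\|\Delta y\|_H^2-\|y-\Delta y\|_H^2=2y_1-\|y\|_H^2\le20\|Gy\|-\chi\|Gy\|^2\le\frac{100}\chi\le\frac1{400q}.$$
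Hence $\|y-\Delta y\|_H^2\ge\frac12\|\Delta y\|_H^2$. ∎

On the central path, the duality gap $\delta$ corresponds to $\mu=\delta/h$. For $\delta\le h^{-2}$, Theorems 1 and 11 therefore give the same order $\min\{(h/\delta)^{1/3},h^2\}$. In the worst case, one KKT system at the final barrier parameter needs as many multiplications as the entire subproblem, up to a constant factor.

## 5 Conclusions

If only multiplications by the bundle are counted, the optimal deterministic error for the normalized semidefinite subproblem is determined up to absolute constants for all $N\le h^2/80$. Accelerated gradient methods are optimal among deterministic methods for $\ln h\le N\le h^{1-c}$ with fixed $c>0$, including their logarithmic factor. Beyond $N\approx h$, learning a low rank part of the bundle improves the rate to $h/N^3$, and randomization gives no further gain.

For halving the error in one centered KKT system, no preconditioner built from multiplications improves the worst case by more than a constant factor. Larger savings have to come from elsewhere, for instance from special spectra, higher relative accuracy, rounding effects, reuse across systems, or cheaper access to the entries of $B$.

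Two questions remain open. For $N\ll h$, the logarithmic factor is proved necessary only for deterministic methods. And although the auxiliary problems of Algorithm 5 are convex, we make no claim about their arithmetic cost. It would be useful to know whether an interior point method that carries its low rank information from one KKT system to the next can attain the same bound.
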